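# Historical Information Can Destabilize Asynchronous Decentralized Optimization: The Exact Worst-Case Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous Decentralized Proximal Bundle Method (DPBM) replaces the linearization in proximal decentralized gradient descent (Prox-DGD) by a convex lower model built from past gradients. Consider convex composite costs. Let $\lambda$ be a node's step-size times its smoothness constant, and let $w\in(0,1)$ be the weight it puts on its own iterate. DPBM is known to converge under all bounded delays when $\lambda<w$, whereas Prox-DGD needs only $\lambda<2w$. We show that the exact threshold over the class of admissible models is the root $\Gamma(w)\in(w,2w)$ of an explicit quadratic equation. Below it, every admissible model converges under all bounded delays. Above it, there is a strongly convex problem on which a model with two cuts, the current one and one of fixed age, fails to converge under bounded delays, although Prox-DGD converges. For sliding windows of at least two cuts and for the aggregated two-cut model, the threshold is $w+O(w^{3/2})$ as $w\to0$. The examples use large complete graphs, high dimension, and messages that arrive out of order.

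## I. Introduction

In asynchronous decentralized optimization, each node updates with whatever it last received from its neighbors. The age of this information is rarely known in advance, so one wants step-sizes that are safe for all delays.

Wu, Liu, Magnússon and Johansson [2] found such step-sizes for Prox-DGD [3]. In the notation of the abstract, their condition is $\lambda<2w$. Zhu, Tian and Wu [1] added bundle models to Prox-DGD and proved convergence of the resulting method, DPBM, for $\lambda<w$. Their experiments suggest that this loss is only an artifact of the analysis, since more cuts tolerated larger step-sizes. Similar observations are reported for bundle versions of EXTRA [4] and of accelerated gradient descent [5]. Related models appear in centralized [6] and parameter-server [7] methods. To our knowledge, neither a weaker condition nor a non-convergent example with $\lambda<2w$ has been published for DPBM.

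We determine how much of the loss is real. For $w\in(0,1)$, let $\Gamma(w)$ be the positive solution $\lambda$ of

$$\lambda=w\Big(1+\frac{w}{1-w+\lambda}\Big)\Big(1+\frac{w}{1+2\sqrt w}\Big).\tag{1}$$

The right-hand side decreases in $\lambda$ and exceeds $w$. At $\lambda=2w$ it is smaller than $w\cdot\frac32\cdot\frac43$. Hence the solution is unique and $w<\Gamma(w)<2w$.

Our results, for convex costs with a smooth part and a proximable part, are as follows.

1. DPBM converges under all bounded delays, with every admissible model, if $\lambda<\Gamma(w)$ at every node (Theorem 1).
2. For every $w\in(0,1)$ and $\lambda>\Gamma(w)$, one additional cut of fixed age can destroy convergence under bounded, out-of-order delays (Theorem 2).
3. For small $w$, sliding windows and the aggregated two-cut model can fail within $O(w^{3/2})$ of the same threshold (Theorem 3).

For $\lambda<2w$ and strongly convex costs, failure needs memory, delays and non-quadratic costs together (Proposition 1 and [2]). An analysis of quadratic problems therefore cannot detect it.

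### Paper Organization and Notation

Section II states the problem, Section III gives the convergence results, Section IV builds the non-convergent instances, and Section V concludes. The longer proofs are in the Appendix. We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for a standard basis vector, and $\operatorname{prox}_f(x)=\arg\min_z f(z)+\frac12\|z-x\|^2$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

## II. Problem Formulation

### A. Decentralized Optimization

Let $([n],\mathcal E)$ be a connected undirected graph with $n\ge2$, neighbor sets $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Let $W$ be symmetric and stochastic, with $w_{ij}>0$ exactly when $j\in\bar{\mathcal N}_i$. Node $i$ has the cost $\phi_i=f_i+h_i$ on $\mathbb R^d$. Given $\alpha>0$, both Prox-DGD and DPBM aim to minimize

$$\Phi(\mathbf x)=\sum_{i}\phi_i(x_i)+\frac1{2\alpha}\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2.\tag{2}$$

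**Assumption 1.** Each $f_i$ is convex and $\beta_i$-smooth with $\beta_i>0$. Each $h_i$ is proper, closed and convex, with $h_i(x_i^0)<\infty$. The function $\Phi$ has a minimizer.

### B. Asynchronous DPBM

For step-sizes $\gamma_i>0$, put

$$\hat w_{ij}=\gamma_iw_{ij}/\alpha\quad(j\ne i),\qquad \hat w_{ii}=1-\gamma_i(1-w_{ii})/\alpha.$$

Node $i$ is idle at iterations outside a set $\mathcal K_i$. For $k\in\mathcal K_i$, the update of [1] is

$$x_i^{k+1}=\operatorname{prox}_{\gamma_i(m_i^k+h_i)}\Big(\sum_{j\in\bar{\mathcal N}_i}\hat w_{ij}x_j^{s_{ij}^k}\Big),\qquad 0\le s_{ij}^k\le k,\quad s_{ii}^k=k.\tag{3}$$

The *cut* at iteration $k$ is $\ell_i^k(x)=f_i(x_i^k)+\langle\nabla f_i(x_i^k),x-x_i^k\rangle$.

**Assumption 2** (admissible models). Each $m_i^k$ is convex, and $\ell_i^k\le m_i^k\le f_i$.

Under Assumption 1, this is equivalent to [1, Assumption 3]. Prox-DGD is the case $m_i^k=\ell_i^k$, $\gamma_i=\alpha$. In our examples every node updates at every iteration, and we use three model rules allowed in [1]. Negative iteration indices are read as $0$.

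- **Lag-$M$ model:** $m_i^k=\max\{\ell_i^{k-M},\ell_i^k\}$.
- **Window-$M$ model:** $m_i^k=\max\{\ell_i^{k-M+1},\dots,\ell_i^k\}$.
- **Aggregated two-cut model:** $m_i^0=\ell_i^0$, and $m_i^{k+1}$ is the maximum of $\ell_i^{k+1}$ and a supporting affine function of $m_i^k$ at $x_i^{k+1}$.

As in [1], we use the asynchrony models of Bertsekas and Tsitsiklis [8].

**Assumption 3** (partial asynchrony). For some integers $B,D\ge0$, each $\mathcal K_i$ meets every set $\{k,\dots,k+B\}$, and $s_{ij}^k\ge k-D$.

**Assumption 4** (total asynchrony). Each $\mathcal K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$.

## III. Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*

$$\hat w_{ii}>0,\qquad\gamma_i\beta_i<\Gamma(\hat w_{ii})\qquad\text{for all }i.\tag{4}$$

1. *Under Assumption 3, $\mathbf x^k$ converges to a minimizer $\mathbf x^\star$ of $\Phi$. If every $\phi_i$ is strongly convex, then $\|x_i^k-x_i^\star\|^2\le C\rho^{\lfloor k/(B+D+1)\rfloor}$, where $C$ and $\rho<1$ depend on neither the schedule nor the models.*
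2. *Under Assumption 4, if every $\phi_i$ is strongly convex, then $\mathbf x^k$ converges to the minimizer of $\Phi$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The condition of [1, Theorem 1] is equivalent to $\gamma_i\beta_i<\hat w_{ii}$. When $\gamma_i=\alpha$ and all $w_{ii}$ equal $w$, condition (4) enlarges the range of $\alpha$ by the following factor, which tends to $2$ as $w\to1$.

| $w$ | 0.01 | 0.1 | 1/3 | 1/2 | 0.9 |
|---|---|---|---|---|---|
| $\Gamma(w)/w$ | 1.02 | 1.17 | 1.49 | 1.66 | 1.95 |

The proof in [1] tracks the distance to a solution. Ours adds a gradient term and a term for $h_i$, using weighted interpolation inequalities in the manner of performance estimation [9].

In two situations the whole range of Prox-DGD is available.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let every $\phi_i$ be strongly convex, and let $\gamma_i\beta_i<2\hat w_{ii}$ for all $i$. Then $\mathbf x^k$ converges to the minimizer of $\Phi$ if either (a) the updates are synchronous, or (b) every $f_i$ is quadratic and Assumption 4 holds.*

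*Proof.* See Appendix B. ∎

## IV. Non-Convergent Instances

### A. Results

A *$(w,\lambda)$-instance* consists of:

- a complete graph with $w_{ii}=w$ and $w_{ij}=(1-w)/(n-1)$ for $j\ne i$;
- the parameters $\gamma_i=\alpha=\lambda$;
- convex $1$-smooth functions $f_i$, and functions $h_i$ equal to a positive multiple of $\|x\|^2$;
- an initial point.

Thus $\hat w_{ii}=w$, $\gamma_i\beta_i=\lambda$, and every $\phi_i$ is strongly convex. A model rule *fails* on an instance if the iterates do not converge for some schedule satisfying Assumption 3 with $B=0$.

**Theorem 2.** *Let $w\in(0,1)$ and $\lambda>\Gamma(w)$. There is a $(w,\lambda)$-instance on which the lag-$M$ model fails for every sufficiently large $M$, while Prox-DGD converges under every schedule satisfying Assumption 3.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *There is an absolute constant $K>1$ with the following property. If $0<w<K^{-2}$ and $\lambda\ge w+Kw^{3/2}$, there is a $(w,\lambda)$-instance on which the aggregated two-cut model and every window-$M$ model with $M\ge2$ fail.*

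*Proof.* See Appendix F. ∎

**Remark 2.** Theorem 2 shows that $\Gamma$ in (4) cannot be increased at any point. In our schedules $s_{ij}^k$ is not monotone in $k$, which Assumption 3 permits. Each receiver uses a message in at most one run of consecutive iterations. The schedules can therefore occur in [1, Algorithm 1] on links that reorder messages without duplicating them.

### B. Construction

An old cut with a negative slope in a direction $a$ pushes the iterate along $a$, away from the solution $0$. Such a cut is low near $a$, so it is active only when the current cut is lower still. This happens after a move orthogonal to $a$. We build a finite family of directions in which the inputs that cause these moves are again, approximately, members of the family.

It suffices to treat $\lambda<2w$. Indeed, multiplying all costs of a $(w,\lambda')$-instance by $\lambda'/\lambda\le1$ gives a $(w,\lambda)$-instance with the same iterates.

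**1) Parameters.** A *design* consists of numbers $0<\mu,\epsilon\le\zeta\le\frac14$, an integer $N\ge1$, a finite set $\mathcal A\subset[-\frac\pi4,\frac\pi4]$ containing $0$, and numbers $\eta_k\ge0$ and $c_k$ for $0\le k<N$. We put

$$\tau=\frac{48\zeta^2}{(1-w)^3},\qquad\epsilon'=\frac{\epsilon}{1+\mu/2},$$

and require $\eta_k^2+c_k^2+\tau^2/2\le\zeta^2$. Large integers $H,p,Q,n$ are chosen after the design. The nodes are divided equally into $p$ *types*.

**2) Tokens.** Let $\Theta\subset\mathbb R^p$ consist of the vectors

$$\theta=\sum_{t=0}^{H-1}(1-t/H)\,\vartheta_t\,\mathbf e_{l_t},\qquad\vartheta_t\in\mathcal A,$$

in which the indices $l_t$ with $\vartheta_t\ne0$ are distinct. Let $I=[p]\times\{0,\dots,N-1\}\times[Q]$ and $\mathbb R^d=\mathbb R^I\otimes(\mathbb R^2)^{\otimes p}$. The set $\mathcal T$ of *tokens* consists of the vectors

$$a=\mathbf e_\iota\otimes\bigotimes_{l=1}^p(\cos\theta_l,\sin\theta_l),\qquad\iota\in I,\ \theta\in\Theta.$$

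A type $l$, and each node of that type, is *free* for $a$ if $\theta_l=0$ and the first entry of $\iota$ is not $l$. In that case, let $e_l(a)$ be $a$ with its $l$th factor $(1,0)$ replaced by $(0,1)$.

Since $|\mathcal T|=pNQ|\Theta|$, for large $Q$ we can assign distinct two-element sets $\{\pi_1(a),\pi_2(a)\}\subset[Q]$ to the tokens. For $l$ free for $a$, define the *labels*

$$b_{l,k}(a)=\tfrac12\big(\mathbf e_{(l,k,\pi_1(a))}+\mathbf e_{(l,k,\pi_2(a))}\big)\otimes(1,0)^{\otimes p},\qquad 0\le k<N.$$

When $l$ and $a$ are fixed, we write $e$, $b_k$, and $y(\vartheta)=\cos\vartheta\,a+\sin\vartheta\,e$. The following properties hold.

- **(P1)** Tokens are unit vectors with nonnegative inner products. All but at most $H+1$ types are free for a given token.
- **(P2)** For fixed $l$, the three families $\{a\}$, $\{e_l(a)\}$ and $\{b_{l,k}(a)\}$, taken over the tokens for which $l$ is free, span mutually orthogonal subspaces. Labels have squared norm $\frac12$. Distinct labels have inner product $0$ or $\frac14$, and it is $0$ if their indices $k$ differ.
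- **(P3)** For fixed $a$, the spaces $\mathcal Z_l(a)=\operatorname{span}\{e,b_0,\dots,b_{N-1}\}$ of the free types $l$ are mutually orthogonal.
- **(P4)** Each label is the midpoint of two tokens. Each $y(\vartheta)$ with $\vartheta\in\mathcal A$ is within $H^{-1/2}$ of a token.

Only the last claim needs an argument. The vector $y(\vartheta)$ is the tensor product with angles $\theta+\vartheta\mathbf e_l$. Move every term of $\theta$ from position $t$ to $t+1$, drop the last term, and insert $\vartheta\mathbf e_l$ at position $0$. This gives an element of $\Theta$ and changes at most $H$ angles, each by less than $1/H$. The tensor product is $1$-Lipschitz in the angles because its partial derivatives are orthonormal.

**3) Costs.** Define

$$g_k=g_{l,k}(a)=-\eta_ka+c_ke+\tau b_k,\qquad L_g(x)=\langle g,x\rangle-\tfrac12\|g\|^2.$$

Let $\mathcal C_l$ be the convex hull of all vectors $\pm\zeta e_l(a)$ and $g_{l,k}(a)$ with $l$ free for $a$. It contains $0$ and lies in the ball of radius $\zeta$. A node of type $l$ has

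$$f(x)=\max_{g\in\mathcal C_l}L_g(x),\qquad h(x)=\frac{\mu}{2\lambda}\|x\|^2.$$

The gradient $\nabla f$ is the projection onto $\mathcal C_l$. So $f$ is convex and $1$-smooth, and its cut at $x$ is $L_{\nabla f(x)}$. The minimizer of $\Phi$ is $\mathbf 0$. Goujaud, Taylor and Dieuleveut [10] used functions of this form to make the heavy-ball method cycle.

Call the average $y$ of the $n-1$ messages used in an update its *input*. Then (3) becomes

$$(1+\mu)x^+=wx+(1-w)y-\lambda u,\qquad u\in\partial m(x^+).\tag{5}$$

Here $\|u\|\le\zeta$, because $m$ minorizes a $\zeta$-Lipschitz function. Hence every iterate has norm at most $\max\{\lambda\zeta/\mu,\max_j\|x_j^0\|\}$.

A node *holds* an input if it keeps using the same messages. Let $R(y)$ be the unique solution $x$ of

$$(1-w+\mu)x+\lambda\nabla f(x)=(1-w)y.\tag{6}$$

**Lemma 1.** *Consider a node of type $l$. In (i) and (ii), let $l$ be free for $a$.*

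*(i) If $s\ge0$, $|z|\le\zeta$, and $v$ is a nonpositive combination of the $b_k$, then $\nabla f(sa+ze+v)=ze$.*

*(ii) Let $\hat b_k=(1-w)\sum_{j\le k}w^{k-j}b_j$. If $x$ is within $5\zeta/(1-w)$ of $b_k$ or of $\hat b_k$, then $\nabla f(x)=g_k$.*

*(iii) There is an integer $T$, depending only on the instance, such that the following holds for all admissible models. If the node holds an input within $\epsilon$ of $y$, then from the $T$th such update on, its iterates are within $\epsilon'$ of $R(y)$.*

*Proof.* See Appendix C. ∎

**4) From one node to the network.** A *routine* for $(l,a)$ is a finite list of targets, each with a duration. Each target is $0$, a label $b_k$, or a vector $y(\vartheta)$ with $\vartheta\in\mathcal A$. A node *runs* the routine if, for each target in turn, it holds an input within $\epsilon$ of that target for the stated duration.

**Definition 1.** Fix $r>(1-w+\mu)/(1-w)$ and $C>0$. A model rule *amplifies* if, for every token $a$ and free type $l$, there are a routine and a vector $\xi_l(a)\in\mathcal Z_l(a)$ of norm at most $C$ with the following property. Every node of type $l$ that runs the routine ends within $\epsilon'$ of $ra+\xi_l(a)$, whatever its earlier history.

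**Lemma 2.** *For every design and all such $r,C$, one can choose $H,p,Q,n$ and $\mathbf x^0$ so that every admissible model rule that amplifies on the resulting instance fails on it.*

*Proof.* See Appendix D. ∎

## V. Conclusion

For convex composite costs, the delay-independent step-size threshold of DPBM over all admissible models is $\Gamma(\hat w_{ii})$. It is strictly larger than the bound in [1] and strictly smaller than the bound for Prox-DGD. We have not settled the case of equality, the threshold under in-order delivery, or the exact threshold of a window model at fixed $w$.

## Appendix

We use the following standard inequality [11, Theorem 2.1.5]. For convex $\beta$-smooth $f$,

$$f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\tfrac1{2\beta}\|\nabla f(x)-\nabla f(z)\|^2.\tag{7}$$

For an update from $x$ to $x^+$, write $\Delta=x-x^+$. Every admissible model and every $u\in\partial m(x^+)$ satisfy

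$$f(x^+)-m(x^+)\le\tfrac\beta2\|\Delta\|^2,\qquad\|\nabla f(x^+)-u\|\le\beta\|\Delta\|.\tag{8}$$

The first bound holds because $m$ dominates the current cut. For the second, $F=f-m(x^+)-\langle u,\cdot-x^+\rangle$ is nonnegative and $\beta$-smooth, so $\|\nabla F(x^+)\|^2\le2\beta F(x^+)$.

### A. Proof of Theorem 1

**Step 1: Normalization.** Fix a minimizer $\mathbf x^\star$. There are $v_i^\star\in\partial h_i(x_i^\star)$ with

$$x_i^\star=\sum_j\hat w_{ij}x_j^\star-\gamma_i\big(\nabla f_i(x_i^\star)+v_i^\star\big).$$

Fix $i$ and translate $x_i^\star$ to the origin. Subtract the tangent of $f_i$ at this point from $f_i$ and $m_i^k$. Subtract the supporting affine function with slope $v_i^\star$ from $h_i$. Divide all three functions by $\beta_i$ and call the results $f,m,h$. Then $f$ is $1$-smooth, $f,h\ge0$, and $f(0)=h(0)=0$.

Put $w=\hat w_{ii}$, $q=\sqrt w$ and $\lambda=\gamma_i\beta_i$. The update reads

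$$x^+=wx+(1-w)y-\lambda(u+v),\qquad u\in\partial m(x^+),\quad v\in\partial h(x^+),$$

where $(1-w)y=\sum_{j\in\mathcal N_i}\hat w_{ij}(x_j^{s_{ij}^k}-x_j^\star)$. Expanding squares gives

$$\begin{aligned}J&:=w\|x\|^2+(1-w)\|y\|^2-\|x^+\|^2\\&=w\|\Delta\|^2+(1-w)\|y-x^+\|^2+2\lambda\langle u+v,x^+\rangle.\end{aligned}\tag{9}$$

**Step 2: A lower bound on the current cut.** Let $g=\nabla f(x)$, $g^+=\nabla f(x^+)$ and $\ell=f(x)-\langle g,\Delta\rangle$. By (7) and $f(0)=0=\min f$,

$$2f(x)\ge\|g\|^2,\qquad 2f(x)\ge\|g^+\|^2+2\langle g^+,\Delta\rangle+\|g-g^+\|^2.$$

Adding $q$ times the first inequality to the second yields

$$2(1+q)\ell\ge q\|g\|^2+\|g^+\|^2+\|g-g^+\|^2-2\langle(1+q)g-g^+,\Delta\rangle.$$

Young's inequality gives

$$2\langle(1+q)g-g^+,\Delta\rangle\le\tfrac{1+2q}{1+q}\|\Delta\|^2+\tfrac{1+q}{1+2q}\|(1+q)g-g^+\|^2.$$

Comparing coefficients shows that

$$\begin{aligned}&q\|g\|^2+\|g^+\|^2+\|g-g^+\|^2-\tfrac{1+q}{1+2q}\|(1+q)g-g^+\|^2\\&\qquad=\|g^+\|^2-w\|g\|^2+\tfrac{q}{1+2q}\|qg+g^+\|^2.\end{aligned}$$

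Therefore

$$2\ell\ge\frac{\|g^+\|^2-w\|g\|^2}{1+q}-\frac{1+2q}{(1+q)^2}\|\Delta\|^2.\tag{10}$$

**Step 3: A Lyapunov inequality.** Let $t=w/(1-w+\lambda)$. Expand $\|y-x^++t\Delta\|^2\ge0$ and use $(1-w)(y-x^+)=\lambda(u+v)-w\Delta$. With (9), this gives

$$J\ge\big(w+2tw-(1-w)t^2\big)\|\Delta\|^2+2\lambda\langle u+v,x^+-t\Delta\rangle.$$

For all $z$ we have $m(x^+)+\langle u,z-x^+\rangle\le f(z)\le\frac12\|z\|^2$. Taking $z=u$ and using $m(x^+)\ge\ell$,

$$2\langle u,x^+-t\Delta\rangle\ge2\ell+\|u\|^2-2t\langle u,\Delta\rangle\ge2\ell-t^2\|\Delta\|^2.$$

By convexity of $h$, and since $h\ge0$ and $t\le w(1+t)$,

$$\langle v,x^+-t\Delta\rangle\ge(1+t)h(x^+)-th(x)\ge(1+t)\big(h(x^+)-wh(x)\big).$$

Combining these three bounds with (10), we obtain

$$J\ge\Big(w(1+t)-\lambda\frac{1+2q}{(1+q)^2}\Big)\|\Delta\|^2+E(x^+)-wE(x),\tag{11}$$

where $E=\frac{\lambda}{1+q}\|\nabla f\|^2+2\lambda(1+t)h$. By (1), the coefficient of $\|\Delta\|^2$ is positive exactly when $\lambda<\Gamma(w)$.

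Let $\psi=f+h$. Since $\langle u+v,x^+\rangle\ge m(x^+)+h(x^+)$, relations (8) and (9) also give

$$J\ge2\lambda\psi(x^+)-\lambda\|\Delta\|^2.\tag{12}$$

Average (11) and (12) with weights $1-\delta$ and $\delta$, where $\delta>0$ is small enough to keep the coefficient of $\|\Delta\|^2$ positive. Let $V_i$ and $\psi_i$ denote $\|\cdot\|^2+(1-\delta)E$ and $\psi$ in the original coordinates. Since $\|\nabla f\|^2\le2f$, there is a constant $C_0$ with

$$\|x-x_i^\star\|^2\le V_i(x)\le\|x-x_i^\star\|^2+C_0\psi_i(x).\tag{13}$$

Write $V_i^k=V_i(x_i^k)$ and apply Jensen's inequality to $\|y\|^2$. We obtain $\delta_0>0$, independent of the schedule and the models, such that for $k\in\mathcal K_i$,

$$V_i^{k+1}+\delta_0\big(\psi_i(x_i^{k+1})+\|x_i^{k+1}-x_i^k\|^2\big)\le\sum_j\hat w_{ij}V_j^{s_{ij}^k}.\tag{14}$$

**Step 4: Strongly convex costs.** In this case (13) bounds $V_i$ by a multiple of $\psi_i$. So (14) gives $V_i^{k+1}\le\rho\max_jV_j^{s_{ij}^k}$ for some $\rho<1$. In particular, all $V_i^k$ are at most $C=\max_jV_j^0$.

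Suppose that all $V_j^k\le C\rho^l$ for $k\ge k_l$. Under Assumption 4, eventually only indices $s_{ij}^k\ge k_l$ are used, and afterwards every node updates again. Hence the bound holds with $l+1$ from some time $k_{l+1}$ on. Under Assumption 3 we may take $k_{l+1}=k_l+B+D+1$. This proves both claims for strongly convex costs.

**Step 5: Convex costs.** We first show that the $V_i^k$ have a common limit. This is a known property of averaging inequalities [1], [12], and we include the argument.

For $k\ge D$, let $U^k=\max\{V_j^t:j\in[n],\ k-D\le t\le k\}$. By (14), $U^k$ is nonincreasing, with some limit $U$. Fix $k$ and put $\delta_j^t=U^k-V_j^t$, which is nonnegative for $t\ge k-D$. Let $\omega$ be the smallest positive weight $\hat w_{ij}$.

For $t\ge k$ we have $\delta_j^{t+1}\ge\omega\delta_j^t$. Each neighbor $l$ of $j$ updates during $[t+D,t+D+B]$ with a message of index at least $t$. Hence $\delta_l^{t+B+D+1}\ge\omega^{B+D+1}\delta_j^t$. With $T_0=n(B+D+1)$, connectivity gives

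$$U^k-U^{k+T_0}\ge\omega^{T_0}(U^k-V_i^k)\ge0.$$

Thus $V_i^k\to U$ for every $i$.

By (14), $\psi_i(x_i^k)\to0$ and $\mathbf x^{k+1}-\mathbf x^k\to0$. Apply the optimality condition of (3) to the latest update of each node. Since $B$ and $D$ are finite, (8) yields $\operatorname{dist}(0,\partial\Phi(\mathbf x^k))\to0$. The iterates are bounded by (13), so they have a cluster point, and it minimizes $\Phi$.

Repeat the argument with this point as $\mathbf x^\star$. Along the convergent subsequence, (13) forces $U=0$. Hence $\mathbf x^k\to\mathbf x^\star$. ∎

### B. Proof of Proposition 1

(a) Let $P$ be the quadratic penalty in (2). The vector $\Delta_i/\gamma_i-\nabla_iP(\mathbf x)$ is a subgradient of $m_i+h_i$ at $x_i^+$. So (8) gives

$$\phi_i(x_i^+)\le\phi_i(x_i)+\langle\nabla_iP(\mathbf x),\Delta_i\rangle-\big(\tfrac1{\gamma_i}-\tfrac{\beta_i}2\big)\|\Delta_i\|^2.$$

Moreover, $P(\mathbf x^+)=P(\mathbf x)-\langle\nabla P(\mathbf x),\boldsymbol\Delta\rangle+P(\boldsymbol\Delta)$ and $P(\boldsymbol\Delta)\le\sum_i(1-w_{ii})\|\Delta_i\|^2/\alpha$. Hence

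$$\Phi(\mathbf x^+)\le\Phi(\mathbf x)-\sum_i\frac{2\hat w_{ii}-\gamma_i\beta_i}{2\gamma_i}\|\Delta_i\|^2.$$

The steps therefore tend to zero. By (8), $\operatorname{dist}(0,\partial\Phi(\mathbf x^k))\to0$, and strong convexity gives convergence.

(b) After the normalization of Appendix A, $f$ is even. Thus

$$m(x^+)-2\langle u,x^+\rangle\le f(-x^+)=f(x^+)\le m(x^+)+\tfrac12\|\Delta\|^2.$$

Since $\langle v,x^+\rangle\ge0$, (9) gives $J\ge(w-\lambda/2)\|\Delta\|^2$. Use this in place of (11), with $E=0$, and apply Step 4. ∎

### C. Proof of Lemma 1

A point $g\in\mathcal C_l$ is the projection of $x$ if $\langle x-g,g'-g\rangle\le0$ for every generator $g'$ of $\mathcal C_l$.

(i) We have $ze\in\mathcal C_l$. By (P1) and (P2), $\langle sa+v,g'-ze\rangle=\langle sa+v,g'\rangle\le0$.

(ii) Let $\hat b$ be $b_k$ or $\hat b_k$. By (P2), every generator $g'\ne g_k$ satisfies $\langle\hat b,g'-g_k\rangle\le-\tau(1-w)^2/4$. Consequently,

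$$\langle x-g_k,g'-g_k\rangle\le-\frac{\tau(1-w)^2}4+\Big(\frac{5\zeta}{1-w}+\zeta\Big)2\zeta\le0.$$

(iii) For the held input $\tilde y$, put $F=\lambda f+\frac\mu2\|\cdot\|^2+\frac{1-w}2\|\cdot-\tilde y\|^2$. Its minimizer is $R(\tilde y)$. By (5), $w\Delta$ is a subgradient at $x^+$ of the same function with $m$ in place of $f$. So (8) gives

$$F(x^+)\le F(x)-(w-\lambda/2)\|\Delta\|^2,\qquad\|\nabla F(x^+)\|\le(w+\lambda)\|\Delta\|.$$

Since $F$ is $(1-w)$-strongly convex, $F-\min F$ decreases at a geometric rate depending only on $w$ and $\lambda$. All iterates and inputs lie in a fixed ball, so the convergence is uniform. By (6) and monotonicity of $\nabla f$,

$$\|R(\tilde y)-R(y)\|\le\frac{(1-w)\epsilon}{1-w+\mu}\le\frac{\epsilon}{1+\mu}<\epsilon'.\qquad∎$$

### D. Proof of Lemma 2

Let $r'=r(1-w)/(1-w+\mu)>1$. Choose $H$, and then $p$, so that

$$H^{-1/2}\le\frac{\epsilon-\epsilon'}2,\qquad\frac{4(H+1)}p\le1-\frac1{r'},\qquad\frac{2r(H+1)}p+\frac{2C}{\sqrt p}\le\epsilon-\epsilon'.\tag{15}$$

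Then choose $Q$ as in the construction. Finally, let $n\ge2|\mathcal T|$ be a large multiple of $p$.

The schedule consists of a start phase followed by rounds of equal length. Each round begins in the following state.

**(S)** For each node $i$ and each $a\in\mathcal T\cup\{0\}$, there are messages, one from each neighbor and not yet used by $i$, whose average is within $\epsilon$ of $ra$. Different $a$ use different messages.

**Step 1: Start.** For each token $a$, let two nodes start at $(n-1)(1+\mu)ra/w$. All other nodes start at $0$. The first inputs are bounded independently of $n$. By (5), a node $j$ assigned to $a$ therefore has $x_j^1/(n-1)=ra+O(1/n)$.

All nodes use the initial messages at iterations $0$ and $1$, and then run synchronously. The messages $x_j^1$ remain unused. By Proposition 1(a), all iterates eventually have norm at most $\epsilon$. The nodes then hold their inputs. Since $R(0)=0$, Lemma 1(iii) gives as many unused messages of norm at most $\epsilon'$ as we wish.

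For a token $a$, node $i$ takes $x_j^1$ from a node $j\ne i$ assigned to $a$, and small messages from all other neighbors. For $a=0$ it takes only small messages. For large $n$, this establishes (S).

**Step 2: Copying.** In the first half of a round, for each $a\in\mathcal T\cup\{0\}$ in turn, every node holds the input given by (S). Regard all nodes as free for $0$. By Lemma 1(i), a free node has $R(ra)=r'a$. By holding long enough, it emits any prescribed number of messages within $\epsilon'$ of $r'a$. Call these *copies* of $a$.

**Step 3: Supplying targets.** The target $0$ is supplied by copies of $0$. By (P4), every other target is within $H^{-1/2}$ of $(a'+a'')/2$ for two tokens $a',a''$, possibly equal. By (P1) and (15), at least $(n-1)/r'$ neighbors are free for both.

Put $\nu=\lfloor(n-1)/(2r')\rfloor$. Take copies of $a'$ from $\nu$ of these neighbors, copies of $a''$ from $\nu$ others, and copies of $0$ from all remaining neighbors. For large $n$, the input differs from the target by at most

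$$\epsilon'+H^{-1/2}+\frac{2r'}{n-1}\le\epsilon.$$

We produce enough copies in Step 2 to use new ones for every target.

**Step 4: Amplification.** In the second half of the round, for each token $a$ in turn, the free nodes run their routines. The other nodes hold the target $0$ for $T$ updates. Record the last message of each node. Nodes that finish early keep holding their last input. For $a=0$, all nodes hold the target $0$ for $T$ updates.

At most $(H+1)n/p$ nodes are not free for a token $a$. By (P3), the vectors $\xi_l(a)$ of any set of nodes sum to a vector of norm at most $Cn/\sqrt p$. Hence, for every receiver, the average of the recorded messages is within

$$\epsilon'+\frac{2r(H+1)}p+\frac{2C}{\sqrt p}\le\epsilon$$

of $ra$. This restores (S), so the rounds can be repeated forever.

All nodes update at every iteration. No message in use is older than the start phase plus two rounds, so Assumption 3 holds. In every round, a node that is free for a token $a$ comes within $\epsilon\le\frac14$ of both $0$ and $r'a$. Since $\|r'a\|>1$, its iterates do not converge. ∎

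### E. Proof of Theorem 2

We may assume $\Gamma(w)<\lambda<2w$. By [2, Theorem 2], asynchronous Prox-DGD converges under Assumption 3 for convex composite costs that are bounded below, when the original and penalized problems have solutions and $\alpha<2\min_iw_{ii}/\beta_i$. This covers our instances. By Lemma 2, it remains to find a design for which the lag-$M$ model amplifies for large $M$, with $r$ and $C$ independent of $H,p,Q,n$.

**Step 1: The design.** Put

$$q=\sqrt w,\qquad A=1-w+\lambda,\qquad\sigma=\frac{q(1+q+\lambda)}A,\qquad c=\sigma-q=\frac{w(1+q)}A.$$

Then

$$w-(1-w)\sigma-\lambda c=-q.\tag{16}$$

By (1), the condition $\lambda>\Gamma(w)$ means $\lambda(1+2q)A>w(1+q)^2(1+\lambda)$. Adding $w\lambda A$ to both sides gives

$$\lambda(1+q)^2A>w(1+q+\lambda)^2=A^2\sigma^2.$$

We can therefore choose $\eta$ with

$$(1-w)\sigma^2/\lambda<2\eta<(1+q)^2-\sigma^2.\tag{17}$$

In particular, $0<c<1$ and $\chi:=2\lambda\eta-(1-w)\sigma^2>0$. Fix $N$ with $N\chi>wA^2/(1-w)^2$. For small $\zeta$, set

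$$z_k=\zeta(-q)^k,\quad\eta_k=\eta z_k^2,\quad c_k=cz_k,\quad\sin\vartheta_k=-\sigma z_k,\quad\sin\vartheta_*=\frac{A\zeta}{1-w}.$$

Let $\mathcal A=\{0,\vartheta_*,\vartheta_0,\dots,\vartheta_{N-1}\}$. The requirements on the angles and slopes hold for small $\zeta$.

**Step 2: A reference trajectory.** Fix a token $a$ and a free type. Define

$$\bar x_0=R(y(\vartheta_*))=\frac{(1-w)\cos\vartheta_*}{1-w+\mu}\,a+\frac{A\zeta}{A+\mu}\,e,$$

where the formula follows from (6) and Lemma 1(i). For $0\le k<N$, define

$$\bar x_{k+1}=\frac{w\bar x_k+(1-w)y(\vartheta_k)-\lambda g_k}{1+\mu}.$$

First take $\mu=0$. By (16), $\bar x_k=r_ka+z_ke+v_k$, where $v_k$ is a nonpositive combination of labels with norm $O(\zeta^2)$. Constants in $O(\cdot)$ depend only on $w,\lambda,\eta,N$. The coefficients of $a$ satisfy

$$r_0=1-\frac{A^2\zeta^2}{2(1-w)^2}+O(\zeta^4),\qquad r_{k+1}-1=w(r_k-1)+\tfrac12\chi\zeta^2w^k+O(\zeta^4).$$

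Therefore

$$r_N-1=\tfrac12\zeta^2w^{N-1}\Big(N\chi-\frac{wA^2}{(1-w)^2}\Big)+O(\zeta^4).\tag{18}$$

Let $G_k(x,x')=L_{g_k}(x')-L_{\nabla f(x)}(x')$ be the margin of the old cut over the current one. Lemma 1(i) gives $\nabla f(\bar x_k)=z_ke$, so

$$\begin{aligned}G_k(\bar x_k,\bar x_{k+1})&=z_k^2\big(-\eta-cq-\tfrac12c^2+q+\tfrac12\big)+O(\zeta^4)\\&=\tfrac12z_k^2\big((1+q)^2-\sigma^2-2\eta\big)+O(\zeta^4).\end{aligned}\tag{19}$$

By (17) and the choice of $N$, we can fix $\zeta$ so small that (18) and all the quantities (19) are positive.

**Step 3: Perturbation.** On bounded sets, $G_k$ has a Lipschitz constant independent of $H,p,Q,n$, since $\nabla f$ is $1$-Lipschitz and bounded by $\zeta$. Choose $\epsilon\le\zeta$ so that each $G_k$ stays positive when both arguments in (19) move by at most $2\epsilon$.

The coordinates of the $\bar x_k$ in the orthogonal system $a,e,b_0,\dots,b_{N-1}$ depend only on the design, and they are continuous in $\mu$. Choose $\mu\in(0,\zeta]$ so small that the $\bar x_k$ move by at most $\epsilon$ and

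$$r:=\langle\bar x_N,a\rangle>\frac{1-w+\mu}{1-w}.$$

Then $\bar x_N=ra+\xi_l(a)$ with $\xi_l(a)\in\mathcal Z_l(a)$. Both $r$ and $\|\xi_l(a)\|$ depend only on the design.

Suppose that the iterate $x$ is within $\epsilon$ of $\bar x_k$, the input $y$ is within $\epsilon$ of $y(\vartheta_k)$, and the model is $\max\{L_{g_k},L_{\nabla f(x)}\}$. Then

$$x'=\frac{wx+(1-w)y-\lambda g_k}{1+\mu}$$

is within $\epsilon/(1+\mu)<\epsilon'$ of $\bar x_{k+1}$. Hence $G_k(x,x')>0$ and $g_k\in\partial m(x')$. By (5), $x'$ is the next iterate.

**Step 4: The routine.** Take the instance from Lemma 2, and let $M\ge T+N$.

The node first holds the target $0$ for $T$ updates. It then receives $b_0,\dots,b_{N-1}$ for one update each. Let $d_k$ be the distance from $\hat b_k$ of the iterate produced with target $b_k$, and let $d_{-1}\le\epsilon$ be the norm of the preceding iterate. By (5),

$$d_k\le wd_{k-1}+\epsilon+\lambda\zeta+\mu\le wd_{k-1}+4\zeta.$$

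Thus $d_k\le4\zeta/(1-w)$. By Lemma 1(ii), the cuts at these iterates are $L_{g_0},\dots,L_{g_{N-1}}$. Let their iteration indices be $t_0,\dots,t_0+N-1$.

Next, the node holds $y(\vartheta_*)$ until it has produced iterate $t_0+M$. By Lemma 1(iii), this iterate is within $\epsilon'$ of $\bar x_0$.

Finally, it receives $y(\vartheta_0),\dots,y(\vartheta_{N-1})$ for one update each. At iteration $t_0+M+k$, the lag-$M$ model consists of $L_{g_k}$ and the current cut. By Step 3 and induction, the last iterate is within $\epsilon'$ of $ra+\xi_l(a)$. The model therefore amplifies. ∎

### F. Proof of Theorem 3

We may assume that $\kappa=\lambda/w$ lies in $[1+K\sqrt w,2)$. Take

$$\zeta=w^{1/4},\quad N=1,\quad c_0=0,\quad\eta_0=\frac{\zeta^2}{1+\kappa},\quad\mathcal A=\{0,\arcsin\zeta\}.$$

All constants in $O(\cdot)$ below are absolute. Since $\zeta^2<1/K$ and $\|g_0\|=O(\zeta^2)$, the requirements on a design hold for large $K$. Write $y_0=y(\arcsin\zeta)$.

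**Step 1: The routine.** The node holds $b_0$ for $T+M$ updates, with $M=2$ for the aggregated model. It then receives $y_0$ and $a$ for one update each.

By (6), $\|R(b_0)-b_0\|\le3\zeta/(1-w)$. So the last $M+1$ iterates of the holding phase lie in the interior of the ball around $b_0$ from Lemma 1(ii), on which $f=L_{g_0}$. At the end of this phase, the window model equals $L_{g_0}$. So does the aggregated model, because its predecessor lies between $L_{g_0}$ and $f$ and hence equals $L_{g_0}$ on that ball.

Thus the update with target $y_0$ uses the model $L_{g_0}$. The update with target $a$ uses the maximum of $L_{g_0}$ and the current cut.

**Step 2: The reference trajectory.** Start from $\bar x_0=R(b_0)=((1-w)b_0-\lambda g_0)/(1-w+\mu)$. Apply (5) twice, with $u=g_0$ and the exact targets. For $\mu=0$,

$$\bar x_1=wb_0+(1-w)y_0-\frac{\lambda g_0}{1-w},\qquad\bar x_2=w^2b_0+w(1-w)y_0+(1-w)a-\frac{\lambda g_0}{1-w}.$$

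These points are within $O(w)$ of $y_0$ and $a$, respectively. Also $\nabla f(y_0)=\zeta e$ by Lemma 1(i). Using $\zeta^4=w$, we obtain

$$G_0(\bar x_1,\bar x_2)=\frac{\kappa-1}{2(\kappa+1)}\zeta^2+O(w),\qquad\frac{\langle\bar x_2,a\rangle-1}{w}=\frac{\kappa-1}{2(\kappa+1)}\zeta^2+O(w).$$

The leading term is at least $Kw/6$, so both quantities are positive for a large absolute $K$.

Choose $\epsilon$ and then $\mu$ as in Step 3 of Appendix E. The first of the two updates has an affine model, and in the second the old cut is strictly active. The last iterate is therefore within $\epsilon'$ of $\bar x_2$. All the stated models amplify with the same design, $r$ and $C$, and Lemma 2 completes the proof. ∎
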